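\documentclass[conference, letterpaper, 10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of the Hybrid Coding Theorem for Correlated Sources over Discrete Memoryless Two-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the hybrid coding theorem of Weng, Alajaji, and Linder, which provides a sufficient condition for the rate-one lossy exchange of correlated memoryless sources over a memoryless two-way channel with finite alphabets.
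Encoder and decoder scan a common sequence of uniform random points.
The encoder stops at the first point under the histogram of its test channel, and the decoder at the first point under a scaled-down histogram of its posterior.
One set inclusion then replaces the covering, packing, and Markov lemmas of the typicality approach, as well as the Poisson matching lemma of the more recent one-shot approach.
The only limit theorem used is the weak law of large numbers.
\end{abstract}

\section{Introduction}\label{sec:introduction}
The problem of exchanging correlated sources over a discrete memoryless two-way channel (DM-TWC) goes back to Shannon \cite{shannon1961}, who showed by an example that the dependence between the sources can be put to use in the channel inputs.
A sufficient condition of this kind for almost lossless transmission appears in \cite{gunduz2009}, and one for lossy transmission by separate source-channel coding in \cite{jjw2017}.
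Weng, Alajaji, and Linder \cite[Theorem~1]{weng2019} unified the two by carrying the hybrid digital/analog scheme of Minero, Lim, and Kim \cite{kim2015} over to DM-TWCs.
Adaptive extensions are developed in \cite{weng2020}.

The proof in \cite{weng2019} is a sketch based on joint typicality.
Completing it requires showing that two separately chosen codewords are jointly typical, and coping with a transmitted index that depends on the entire codebook.
One-shot methods offer shorter routes.
In \cite{yassaee2013}, joint source-channel coding over multiple access channels is analyzed with stochastic coders and Jensen's inequality.
The shortest earlier route we know of is the Poisson matching lemma of Li and Anantharam \cite{li2021}, which treats covering and packing together.
The theorem can be deduced from two applications of its conditional form, or from the network theorem \cite[Theorem~4]{liu2024} built on it.

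In this paper, we prove \cite[Theorem~1]{weng2019}, with the same hypotheses and conclusion, by plain rejection sampling \cite{neumann1951}.
The encoder takes the first point of a random sequence that falls in a set $A$ of measure $1$.
The decoder takes the first point that falls in a set $B$ of small measure $\epsilon$.
They agree whenever the first point in $A\cup B$ lies in $A\cap B$, and this observation is the whole decoding analysis.

Letting two parties take first points from a shared sequence is the correlated sampling method of Broder \cite{broder1997}, Kleinberg and Tardos \cite{kleinberg2002}, and Holenstein \cite{holenstein2007}.
The closest construction we know of is due to Braverman and Rao \cite{braverman2011}, whose receiver \emph{enlarges} its histogram and identifies the sender's point from hash values sent over a noiseless link.
Rejection sampling is applied to channel simulation in \cite{phan2025, hill2026}, and its matching probability is found in \cite{phan2025} to fall short of Poisson matching.
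From \cite{li2021} we borrow the idea of running the encoder's sampler at the decoder with the posterior as its target.
From \cite{yassaee2013} we borrow the idea of bounding the probability of success from below, outcome by outcome.
What we add is to \emph{shrink} the decoder's histogram, which makes the elementary sampler sufficient for the coding theorem.

Section~II sets up the model.
Section~III contains the proof and discusses special cases.
Section~IV compares the argument with earlier ones, and Section~V concludes.
The converse results of \cite{weng2019} are not revisited.

\section{Preliminaries}\label{sec:prelim}
All alphabets, including auxiliary ones, are finite.
Throughout, $j\in\{1,2\}$ denotes one user and $j'=3-j$ the other.
User~$j$ observes $S_j^k=(S_{j,1},\dots,S_{j,k})$, where the pairs $(S_{1,m},S_{2,m})$ are independent and identically distributed (i.i.d.) with law $P_{S_1,S_2}$.
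The users are connected by a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$, into which user~$j$ sends $X_j$ and from which it receives $Y_j$.
Each source has a distortion measure $d_j:\mathcal{S}_j\times\hat{\mathcal{S}}_j\to[0,\infty)$ with maximum value $d_{\max,j}$, which is extended to sequences by averaging over the coordinates.
We use the operational definitions of \cite{weng2019}.

\begin{definition}
In an $(n,k)$ joint source-channel code, user~$j$ computes its $i$th channel input from $(S_j^k,Y_j^{i-1})$ for $i=1,\dots,n$, and then computes an estimate $\hat{S}_{j'}^k$ from $(S_j^k,Y_j^n)$. All of these maps are deterministic.
The expected distortions of the code are $D_j(k)\triangleq\mathbb{E}[d_j(S_j^k,\hat{S}_j^k)]$.
\end{definition}

\begin{definition}
Call $(D_1,D_2)$ achievable at rate $R$ if some sequence of $(n,k)$ codes has $k/n\to R$ and $\limsup_{k\to\infty}D_j(k)\le D_j$ for both $j$.
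The closed convex hull of these pairs is the achievable distortion region at rate $R$.
\end{definition}

We will need one elementary formula.
Let $\Omega$ be a finite disjoint union of unit intervals, and let $|\cdot|$ denote total length.
Draw an infinite sequence of independent uniform points of $\Omega$.
If $K\subseteq L\subseteq\Omega$ are measurable and $|L|>0$, then almost surely some point falls in $L$, and the first one to do so lies in $K$ with probability
\begin{equation}\label{eq:first}
\sum_{m\ge 0}\left(1-\frac{|L|}{|\Omega|}\right)^{m}\frac{|K|}{|\Omega|}=\frac{|K|}{|L|}.
\end{equation}

\section{Hybrid Digital/Analog Coding via Rejection Sampling}\label{sec:hybrid}
We keep the architecture of \cite{kim2015, weng2019}.
Each user selects a word for its source block and combines the two symbol by symbol to form its channel input.
The other user recovers that word and reconstructs the source symbol by symbol.
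Only the rules for selecting and recovering the word are changed.

\subsection{Rate-One Hybrid Coding Scheme}
\begin{theorem}[Weng, Alajaji, and Linder \cite{weng2019}]\label{thm:main}
Consider a memoryless source pair and a DM-TWC as in Section~II.
Let $U_1$ and $U_2$ be finite-valued, with
\[
(S_1,S_2,U_1,U_2)\sim P_{S_1,S_2}P_{U_1|S_1}P_{U_2|S_2}.
\]
For some functions $f_j$ and $g_j$, let $(Y_1,Y_2)$ be the channel outputs for the inputs $X_j=f_j(U_j,S_j)$, and let $\hat{S}_{j'}=g_j(U_{j'},U_j,S_j,Y_j)$.
If $\mathbb{E}[d_j(S_j,\hat{S}_j)]\le D_j$ for $j=1,2$ and
\begin{subequations}\label{eq:hybrid}
\begin{align}
I(S_1;U_1|S_2,U_2)&<I(U_1;Y_2|S_2,U_2),\\
I(S_2;U_2|S_1,U_1)&<I(U_2;Y_1|S_1,U_1),
\end{align}
\end{subequations}
then $(D_1,D_2)$ belongs to the achievable distortion region at rate one.
\end{theorem}

\begin{proof}
Write $T_j\triangleq(U_j,S_j,Y_j)$ for what user~$j$ knows after transmission.
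Boldface letters denote sequences of length $n=k$, on which $f_j$ and $g_j$ act symbol by symbol.
Let $P^n$ be the law of $n$ i.i.d.\ copies of $(T_1,T_2)$, and put
\begin{align*}
p_j(\bu|\bs)&\triangleq\textstyle\prod_{i=1}^n P_{U_j|S_j}(u_i|s_i),\\
q_j(\bu|\bt)&\triangleq\textstyle\prod_{i=1}^n P_{U_j|T_{j'}}(u_i|t_i).
\end{align*}
Conditional distributions given null events are chosen arbitrarily.
Fix $\epsilon\in(0,1)$.

\textit{\underline{Codebook Generation}:}
The codebook $C_j$ is an infinite sequence of independent uniform points of $\mathcal{U}_j^n\times[0,1)$.
We call $\bu$ the word of the point $(\bu,h)$.
The two codebooks are independent of each other and of the sources, and both users know them.

\textit{\underline{Encoding}:}
Let $\phi_j(\bs)$ be the word of the first point of $C_j$ in
\[
A_j(\bs)\triangleq\{(\bu,h): h<p_j(\bu|\bs)\},
\]
a set of length $1$.
Given $\bs_j$, user~$j$ sends $f_j(\phi_j(\bs_j),\bs_j)$.

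\textit{\underline{Decoding}:}
Let $\psi_j(\bt)$ be the word of the first point of $C_j$ in
\[
B_j(\bt)\triangleq\{(\bu,h): h<\epsilon\, q_j(\bu|\bt)\},
\]
a set of length $\epsilon$.
User~$j'$ forms $\bt_{j'}=(\phi_{j'}(\bs_{j'}),\bs_{j'},\by_{j'})$ and estimates $\bs_j$ by $g_{j'}(\psi_j(\bt_{j'}),\bt_{j'})$.

\textit{\underline{Analysis of Expected Distortion}:}
Let $\mathcal{G}_n$ be the set of pairs $(\bt_1,\bt_2)$, with $\bt_j=(\bu_j,\bs_j,\by_j)$, such that for both $j$,
\begin{align}
p_j(\bu_j|\bs_j)&\le\epsilon\, q_j(\bu_j|\bt_{j'}),\label{eq:ratio}\\
d_j\big(\bs_j,g_{j'}(\bu_j,\bt_{j'})\big)&\le D_j+\epsilon.\label{eq:dist}
\end{align}
Under $P^n$, the quantity $\log[q_j(\bu_j|\bt_{j'})/p_j(\bu_j|\bs_j)]$ is a sum of $n$ bounded i.i.d.\ terms.
Since $H(U_j|S_j)=H(U_j|S_j,S_{j'},U_{j'})$, their mean is
\begin{multline*}
H(U_j|S_j)-H(U_j|T_{j'})\\
=I(U_j;Y_{j'}|S_{j'},U_{j'})-I(S_j;U_j|S_{j'},U_{j'}),
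\end{multline*}
which is positive by \eqref{eq:hybrid}.
Condition \eqref{eq:ratio} asks only that the sum be at least the constant $\log(1/\epsilon)$.
The left side of \eqref{eq:dist} is an average of bounded i.i.d.\ terms with mean at most $D_j$.
By the weak law of large numbers, $P^n(\mathcal{G}_n)\to1$.

Now fix $(\bt_1,\bt_2)\in\mathcal{G}_n$.
By \eqref{eq:ratio},
\begin{equation}\label{eq:inclusion}
\{\bu_j\}\times\big[0,p_j(\bu_j|\bs_j)\big)\subseteq A_j(\bs_j)\cap B_j(\bt_{j'}).
\end{equation}
If the first point of $C_j$ in $A_j(\bs_j)\cup B_j(\bt_{j'})$ lies on this segment, then it is the first point in each of the two sets.
The union has length at most $1+\epsilon$, so \eqref{eq:first} gives
\begin{equation}\label{eq:key}
\alpha_j\triangleq\Pr\{\phi_j(\bs_j)=\psi_j(\bt_{j'})=\bu_j\}\ge\frac{p_j(\bu_j|\bs_j)}{1+\epsilon}.
\end{equation}
The sequences here are fixed, so the event in \eqref{eq:key} depends on $C_j$ alone.

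Let $\mathcal{F}(\bt_1,\bt_2)$ be the event that the sources equal $(\bs_1,\bs_2)$, the event in \eqref{eq:key} occurs for both $j$, and the channel outputs equal $(\by_1,\by_2)$.
The source event and the two codebook events are independent, and together they force the channel inputs to be $f_1(\bu_1,\bs_1)$ and $f_2(\bu_2,\bs_2)$.
Therefore,
\begin{align}
&\Pr\big(\mathcal{F}(\bt_1,\bt_2)\big)\nonumber\\
&\quad=P^n(\bs_1,\bs_2)\,\alpha_1\alpha_2\,P^n(\by_1,\by_2|\bu_1,\bs_1,\bu_2,\bs_2)\nonumber\\
&\quad\ge(1+\epsilon)^{-2}P^n(\bt_1,\bt_2).\label{eq:outcome}
\end{align}
On this event, user~$j$ holds exactly $\bt_j$, so different pairs give disjoint events.
Moreover, both words are decoded correctly, so by \eqref{eq:dist} the two distortions are at most $D_1+\epsilon$ and $D_2+\epsilon$.

Summing \eqref{eq:outcome} over $\mathcal{G}_n$, both distortion bounds hold with probability at least $\pi_n\triangleq(1+\epsilon)^{-2}P^n(\mathcal{G}_n)$.
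This is an average over $(C_1,C_2)$, so some realization does at least as well.
That realization is a deterministic $(n,n)$ code with
\[
D_j(n)\le D_j+\epsilon+(1-\pi_n)\,d_{\max,j},\qquad j=1,2.
\]
Since $\pi_n\to(1+\epsilon)^{-2}\ge1-2\epsilon$, the pair with coordinates $D_j+\epsilon(1+2d_{\max,j})$ is achievable at rate one.
The region is closed, and letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The statement in \cite{weng2019} also displays the kernels $P_{X_j|U_j,S_j}$, which are induced there by the functions $f_j$.
The proof allows arbitrary kernels as well.
For each $(\bu,\bs)$, draw the input block $f_j(\bu,\bs)$ from the $n$-fold product of the kernel, independently of everything else.
Then \eqref{eq:outcome} holds as written, and these blocks are fixed at the end together with the codebooks.
\end{remark}

\subsection{Special Cases}
The following choices are taken from \cite[Sec.~III-B]{weng2019}.
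Cases (i) and (iii) need slightly more than the statement of Theorem~\ref{thm:main}, and the proof above supplies it.

\begin{itemize}
\item[(i)] \textbf{Uncoded transmission in one or both directions}:
If $\mathcal{U}_j$ has one element, then both sides of the $j$th inequality in \eqref{eq:hybrid} vanish, so the strict inequality fails.
It is not needed in this case.
Indeed, $\alpha_j=1$, so \eqref{eq:key} holds trivially and \eqref{eq:ratio} can be left out of the definition of $\mathcal{G}_n$ for this $j$.\smallskip

\item[(ii)] \textbf{Separate source-channel coding} \cite{jjw2017}:
Take $U_j=(X_j,W_j)$, where $W_j$ is the output of a test channel with input $S_j$, and where $X_1$, $X_2$, and $(S_1,S_2,W_1,W_2)$ are independent.
Then \eqref{eq:hybrid} reads $I(S_j;W_j|S_{j'})<I(X_j;Y_{j'}|X_{j'})$ for $j=1,2$.\smallskip

\item[(iii)] \textbf{Almost lossless transmission} \cite{gunduz2009}:
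Take $U_j=(X_j,S_j)$ with any $P_{X_j|S_j}$, and read the estimate of $S_j$ from the decoded word.
Then \eqref{eq:hybrid} reads $H(S_j|S_{j'})<I(X_j;Y_{j'}|X_{j'},S_{j'})$ for $j=1,2$.
Both source blocks are recovered exactly on each event $\mathcal{F}(\bt_1,\bt_2)$.
Hence some code has block error probability at most $1-\pi_n$, which is arbitrarily small for small $\epsilon$ and large $n$.
\end{itemize}

\section{A Comparison with Earlier Proofs}\label{sec:comparison}
The typicality proof outlined in \cite{weng2019} introduces two codebook rates, bounds four error events in each direction, and then eliminates the rates.
Bounding those events calls for the covering, Markov, and conditional typicality lemmas of \cite{kim2011}.
It also calls for a packing argument corrected for the dependence between index and codebook \cite[Lemma~1]{kim2015}.
The method of \cite{yassaee2013} avoids these lemmas, but it retains the rates and applies a multivariate Jensen inequality to the random normalizing sums of its coders.

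The Poisson approach is the closest in length.
As presented in \cite{li2021}, it rests on three facts: the selected word has exactly the target law, the matching bound \cite[Lemma~1]{li2021} holds, and the bound survives conditioning on the decoder's observation \cite[Lemma~2]{li2021}.
The first and third can be bypassed by summing over fixed outcomes, as in \eqref{eq:outcome}, but the second remains.
On a finite alphabet, it is proved by giving each word $v$ an independent unit exponential variable $Z_v$ and letting $\phi$ and $\psi$ minimize $Z_v/p(v)$ and $Z_v/q(v)$.
One conditions on $Z_u$, multiplies the tail probabilities of all competing words, and integrates (see, e.g., \cite{daliri2024}).
For $p(u),q(u)>0$, this yields
\begin{align}
\Pr\{\phi=\psi=u\}&=\Bigg(\sum_v\max\bigg\{\frac{p(v)}{p(u)},\frac{q(v)}{q(u)}\bigg\}\Bigg)^{-1}\nonumber\\
&\ge\frac{p(u)}{1+p(u)/q(u)}.\label{eq:pml}
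\end{align}

In Section~III, the inclusion \eqref{eq:inclusion} and a ratio of two lengths take the place of this computation, and no competing word is ever examined.
This is possible because \eqref{eq:pml} gives more than the theorem needs.
It adapts to every value of $p(u)/q(u)$ at once, whereas the law of large numbers pushes that ratio below any threshold $\epsilon$ chosen in advance.
There is a price: \eqref{eq:pml} is at least as strong as \eqref{eq:key} at every blocklength, and \cite{li2021} also covers general alphabets.

We close the section by showing that the factor $\epsilon$ in the decoder cannot be omitted.

\begin{example}
Let $p$ be uniform on $N^2$ words and $q$ uniform on $N$ words, with $u$ the only word common to both supports.
Then $p(u)/q(u)=1/N$.
Ordinary correlated sampling corresponds to $\epsilon=1$, for which $|A\cup B|=2-N^{-2}$.
Both parties output $u$ in exactly two cases.
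Either the first point in $A\cup B$ lies in $\{u\}\times[0,p(u))$, or it lies in $\{u\}\times[p(u),q(u))$ and the encoder selects $u$ later.
Thus
\[
\Pr\{\psi=u\mid\phi=u\}=\frac{1+N^{-1}-N^{-2}}{2-N^{-2}}\to\frac12
\]
as $N\to\infty$.
With the decoder's histogram scaled by $\epsilon$, the argument for \eqref{eq:key} bounds this probability below by $1/(1+\epsilon)$ as soon as $N\ge1/\epsilon$.
\end{example}

\section{Conclusions}
We proved the rate-one hybrid coding theorem of \cite{weng2019} for finite-alphabet memoryless sources and two-way channels from a geometric series, a set inclusion, and the weak law of large numbers.
Once the decoder's acceptance set is shrunk, the random code produces each good outcome, with both words correctly decoded, with at least $(1+\epsilon)^{-2}$ times its i.i.d.\ probability.
Whether the same device also shortens the analysis of the adaptive schemes in \cite{weng2020} is left for future work.

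\end{document}
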